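# Offline Policy Optimization Over Batch Data Is Harder Than Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-ratio methods learn a policy from batch data by solving a max-min-max problem over a policy, a value critic and a ratio critic. They are sample efficient whenever both critics are realizable, but their convergence guarantees, including the federated ones, rely on linear critics. We show that these guarantees cannot be extended to critics with even one ReLU unit per time step, although supervised learning of such critics takes polynomial time under every input distribution. We construct two-action MDPs with $d$ features and effective horizon $H$ in which the data cover every policy, both critics are exactly realizable, and $d^2$ samples determine an optimal policy. If learning parity with noise is subexponentially hard, no algorithm running in time $d^{H/6}$ finds a $1/d$-optimal policy more often than a coin flip. For methods that access the data through averages, such as aggregated gradients, we prove a superpolynomial lower bound with no hardness assumption.

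## 1 Introduction

In federated offline reinforcement learning (RL), several clients hold logged transitions and want to learn a good policy together without deploying any new policy. Shen et al. (2023) proposed the algorithm FedOPO for this task. It trains a policy along with two critics, one for the value function and one for the ratio between the policy's visitation measure and the data distribution. Their convergence theorems assume linear critics, while their experiments use ReLU networks.

The appeal of the density-ratio approach is that it asks little of the critics. Fitted Q-iteration requires *Bellman completeness*, meaning that the value class is closed under Bellman updates. Density-ratio methods only require *realizability*, meaning that the true value function and the true ratio can be represented. This weaker condition is known to suffice statistically for general function classes.

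However, completeness also plays a computational role, since it reduces RL to well-specified regression. It is natural to hope that realizability does the same, so that offline RL is tractable whenever both critic classes can be learned from labeled examples. This work shows that it does not. The failure occurs for a single neuron, under full coverage, and even if the clients pool their raw data.

### 1.1 Related works

We discuss four lines of earlier work.

**Federated offline RL.** Shen et al. (2023) prove local and global convergence with a linear speedup in the number of clients. For tabular MDPs, Woo et al. (2024) weaken the coverage requirement, and Salgia and Chi (2024) study the communication cost of federated Q-learning. These works do not treat nonlinear critics.

**Offline RL without completeness.** Fitted Q-iteration is analyzed under completeness by Chen and Jiang (2019). Minimax estimators replace completeness by realizability of a value function and a ratio (Nachum et al., 2019; Uehara et al., 2020; Jiang and Huang, 2020; Zhan et al., 2022). Xie and Jiang (2021) use value realizability with stronger coverage. For general classes, these methods presuppose that a nonconvex problem can be solved. Efficient algorithms exist under linear structure; see Zheng (2026) for a recent example.

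The lower bounds of Wang et al. (2021), Foster et al. (2022), Jia et al. (2024) and Liu et al. (2026) are statistical, so they do not apply when few samples suffice. We borrow the theme of geometric error amplification from Wang et al. (2021) and a device for handling trajectories from Jia et al. (2024).

**Computational lower bounds in RL.** Kane et al. (2022) prove hardness of online RL with linear optimal values. Closest to our work, Golowich et al. (2024) use noisy parities to show that exploration in block MDPs is harder than regression. Rohatgi and Foster (2025) identify the oracles that exploration requires. In our instances there is nothing to explore, since every policy is already covered. To our knowledge, no separation from supervised learning was known for offline RL with realizable values and ratios.

**Learning a single neuron.** A monotone neuron can be learned in polynomial time when it is the conditional mean of the label (Kakade et al., 2011). Learning becomes hard under adversarial label noise (Daniely, 2016; Diakonikolas et al., 2022). From these works we take the idea of representing a parity, on typical inputs, by a polynomial of square-root degree. Their hardness comes from misspecification, whereas our model is exactly specified. Our conversion of noisy parities into parities of random index tuples is in the spirit of Bangachev et al. (2025).

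### 1.2 Main contributions

**C1) A separation between offline RL and supervised learning.** Under the hardness of learning parity with noise (LPN), offline policy optimization with one-neuron critics has no algorithm with running time $F(H)\cdot\mathrm{poly}(d,1/\epsilon)$, for any function $F$ (Theorem 1). Finding a stationary point is also hard. Superpolynomial hardness persists with whole trajectories (Corollary 1).

**C2) An unconditional bound for methods based on averages.** Statistical query algorithms need $d^{\tilde\Omega(\log d)}$ queries or inverse tolerance, on instances where $\mathrm{polylog}(d)$ samples determine an optimal policy (Theorem 2). The algorithm may use any architecture and any objective.

**C3) Exactly realizable instances whose data look like noise.** We split a neuron into a pseudorandom part and a small residual. The dynamics supply the residual, so that both Bellman equations hold exactly, and the residual of each layer is hidden by the secret key of an adjacent layer.

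## 2 Preliminaries

Consider an MDP with state space $\mathcal S$, actions $\mathcal A=\{\pm1\}$, random rewards in $\{0,1\}$, initial distribution $\rho$ and discount $\gamma$. Let $H=1/(1-\gamma)$. For a Markov policy $\pi$, write $V_\pi$ and $Q_\pi$ for its value functions and $d_\pi$ for its normalized discounted visitation measure. Let $J(\pi)=(1-\gamma)\mathbb E_\rho[V_\pi]$ and $J^*=\max_\pi J(\pi)$. A policy is $\epsilon$-optimal if $J^*-J(\pi)\le\epsilon$.

Each of $N$ clients holds $M$ independent tuples $(s,a,r,s')$, where $(s,a)$ is drawn from the visitation measure of its behavior policy. The average of these measures is $\bar d_D$. Given a policy class $\{\pi_\theta\}$ and $\lambda\in[0,1]$, the critics sought by FedOPO are

$$\mu^*_\theta=\frac{d_{\pi_\theta}}{\bar d_D},\qquad v^*_\theta(s,a)=\mathbb E_{\pi_\theta}\Big[\sum_{t\ge0}\gamma^t\big(r_t-\lambda\mu_\theta^*(s_t,a_t)\big)\,\Big|\,s_0=s,\ a_0=a\Big].$$

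For $\lambda=0$ we have $v_\theta^*=Q_{\pi_\theta}$, and the unregularized objective is

$$F(\theta,v,\mu)=(1-\gamma)\mathbb E_{\rho,\pi_\theta}[v]+\mathbb E_{\bar d_D}\big[\mu(s,a)\big(r+\gamma v(s',\pi_\theta)-v(s,a)\big)\big].\tag{1}$$

The Bellman equations for $Q_{\pi_\theta}$ and $d_{\pi_\theta}$ give, for all $v$ and $\mu$,

$$F(\theta,Q_{\pi_\theta},\mu)=F(\theta,v,\mu^*_\theta)=J(\pi_\theta).\tag{2}$$

Running time means the total work of the server and all clients, including one evaluation of the output policy.

For functions on a finite set, $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to the uniform distribution. For a function $g=\sum_T\hat g(T)\prod_{j\in T}x_j$ on a Boolean cube, let $\|\hat g\|_1=\sum_T|\hat g(T)|$.

## 3 A Hard Family of Offline Policy Optimization Problems

This section states the problem and then builds the hard instances.

### 3.1 Offline policy optimization with one-neuron critics

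Our states are pairs $(h,z)$, where $h$ is a layer and $z$ lies in a finite set $\mathcal Z$, together with an absorbing state $\bot$. A known feature map $\phi:\mathcal Z\to\mathbb R^d$ satisfies $\|\phi(z)\|\le1$. A *one-neuron critic* is a function bounded by $3H$ that has the form

$$((h,z),a)\mapsto o_{h,a}+o'_{h,a}\,\mathrm{ReLU}\big(\omega_h^\top\phi(z)\big),\qquad \|\omega_h\|\le d,\quad |o_{h,a}|,|o'_{h,a}|\le3H,$$

with arbitrary values at $\bot$.

**Assumption 1** (coverage). *For every policy $\pi$, $\|d_\pi/\bar d_D\|_\infty\le C_d$.*

**Assumption 2** (realizability). *The known class $\{\pi_\theta\}$ contains an optimal policy. For all $\theta$ and all $\lambda\in[0,1]$, both $v^*_\theta$ and $\mu^*_\theta$ are one-neuron critics.*

These correspond to Assumptions 1 and 4 of Shen et al. (2023), with a neuron in place of a linear function. For linear critics, the inner problem in (1) is a bilinear game and can be solved in polynomial time. For one-neuron critics, the supervised problems remain easy.

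**Proposition 1.** *Let $G$ be an unknown one-neuron critic and $D$ any state-action distribution. Suppose we are given either (i) samples from $D$ with labels in $[-3H,3H]$ whose conditional mean is $G$, or (ii) samples from both $D$ and $G\cdot D$, when $G$ is a density ratio. Then $G$ can be estimated to mean squared error $\epsilon$ under $D$, with high probability, in time polynomial in $d$, $H$, $1/\epsilon$ and the number of layers.*

### 3.2 A neuron with a pseudorandom mask

Let $m$ be a large integer. All asymptotic notation refers to $m\to\infty$. Set

$$k=4\lceil (m\ln m)/4\rceil,\qquad d=\lceil\exp(\sqrt m\,\ln^2m)\rceil,\qquad \mathcal Z=([m]\times\{\pm1\})^{4k}.$$

For a point $z=(i_j,\xi_j)_{j\le4k}$ and a *key* $\kappa\in\{\pm1\}^m$, define

$$x(z,\kappa)=(\xi_j\kappa_{i_j})_{j\le4k}\in\{\pm1\}^{4k}.$$

If $z$ is uniform, then so is $x(z,\kappa)$, for every key. Divide the coordinates of $x$ into four blocks of size $k$, and let $\chi_1,\dots,\chi_4$ be the products over these blocks. A function of $x$ is *high-degree* if all of its monomials have degree at least $k/2$. Such a function has mean zero.

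**Lemma 1.** *There are functions $f:\{\pm1\}^{4k}\to[0,1]$ and $g,e,q:\{\pm1\}^{4k}\to\mathbb R$ with $\bar f:=f-\mathbb Ef=g+e$ such that:*

*(a) $f(x(z,\kappa))=\mathrm{ReLU}(\omega(\kappa)^\top\phi(z))$, where $\|\omega(\kappa)\|\le d$, $\|\phi(z)\|\le1$, and $\phi$ is computable in time $\mathrm{poly}(d)$ without the key;*

*(b) $g$ and $q$ are high-degree, and $\|\hat g\|_1\le d^{o(1)}$;*

*(c) $\langle e,f\rangle=0$, $\langle q,f\rangle=1$, and $\langle g,f\rangle=\nu:=\mathrm{Var}(f)\ge1/18$;*

*(d) $|g|\le1$, $-\frac1{15}\le e\le\frac1{300}$, and $q=\big(\prod_{t=1}^4(1+\frac34\chi_t)-1\big)/Z_0$ for a number $Z_0\ge\frac12$.*

We call $g$ the *mask*, $e$ the *residual* and $q$ the *tag*. The mask and the tag will be pseudorandom. All low-degree information about $f$ lies in the residual.

### 3.3 Construction of the MDP

Fix an integer $L\ge3$, a discount $\gamma\in[3/4,1)$ and an amplitude $c\in(0,1/5]$. An instance is specified by a bit $b\in\{\pm1\}$ and keys $\kappa^1,\dots,\kappa^{2L-1}$. In a *random instance* these are independent and uniform. Write $\bar f_h(z)=\bar f(x(z,\kappa^h))$, and define $g_h,e_h,q_h$ in the same way. Let

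$$\alpha_h=c(-2)^{h-L}\ \ (1\le h\le L),\qquad \beta_h=c(-2\gamma)^{L-h}\ \ (L\le h\le2L-1),$$

and let both sequences vanish elsewhere.

The process starts at $(0,z)$ with $z$ uniform. At $(h,z)$, action $a$ produces a pair $(y,z')\in\{\pm1\}\times\mathcal Z$ whose density with respect to the uniform distribution is

$$p_h(y,z'\mid z,a)=1+\begin{cases}a\,\alpha_1\bar f_1(z'),&h=0,\\ a\,\alpha_{h+1}g_{h+1}(z')-2q_h(z)e_{h+1}(z'),&1\le h<L,\\ b\,y\,\beta_hg_h(z)-2e_h(z)q_{h+1}(z'),&L\le h<2L-1,\\ b\,y\,\beta_h\bar f_h(z),&h=2L-1.\end{cases}\tag{3}$$

The reward is $(1+y)/2$. The next state is $(h+1,z')$, or $\bot$ if $h=2L-1$. Rewards at $\bot$ are fair coin flips.

Every added term in (3) has mean zero over $(y,z')$. Since $q\in[-2,30]$ and $e\in[-\frac1{15},\frac1{300}]$, the product $-2qe$ lies in $[-\frac4{15},4]$. The remaining term has magnitude at most $\frac15$. Hence (3) is a probability density, and

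$$1/2\le p_h\le6.\tag{4}$$

Every client uses the uniform behavior policy. The policy class is the softmax family $\pi_\theta(a)\propto \exp(a\theta)$ with $\theta\in[-\infty,\infty]$, whose mean action is $u=\tanh\theta$. The learner knows everything except $b$ and the keys.

**Lemma 2.** *Every instance satisfies Assumptions 1 and 2 with $C_d=12$. Under the behavior policy, $z$ is uniform in every layer. Moreover,*

$$\mu_\theta^*((h,z),a)=2\pi_\theta(a)\big(1+u\,\alpha_h\bar f_h(z)\big),\qquad Q_{\pi_\theta}((h,z),a)=\mathrm{const}(h,a)+\tfrac b2\beta_h\bar f_h(z).$$

*With $\Delta:=(1-\gamma)\gamma^Lc^2\nu$, every policy $\pi$ satisfies*

$$J(\pi)=\tfrac12+\tfrac\Delta2\,b\,\mathbb E_\pi[a_{L-1}],\qquad J^*-J(\pi)=\Delta\cdot\mathbb P_\pi(a_{L-1}\ne b).\tag{5}$$

The instances are statistically easy.

**Lemma 3.** *If $NM\ge CH^2Lm/\Delta^2$ for an absolute constant $C$, then exhaustive optimization of the empirical version of (1) recovers $b$, and hence an optimal policy, with probability $1-o(1)$.*

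## 4 Theoretical Results

We first give a lower bound for all algorithms under LPN, and then an unconditional one for algorithms based on averages. The proofs are in the supplementary material.

### 4.1 General lower bound

An LPN sample with key $\kappa\in\{\pm1\}^m$ is a pair $(\mathbf v,\ell)$. Here $\mathbf v\in\{0,1\}^m$ is uniform, and $\ell$ equals $\kappa^{\mathbf v}:=\prod_i\kappa_i^{\mathbf v_i}$ with its sign flipped independently with probability $1/8$. In a *null sample*, $\ell$ is an independent uniform sign.

**Assumption 3** (subexponential LPN). *There is $\eta\in(1/2,1)$ such that, for large $m$, no circuit of size $2^{m^\eta}$ distinguishes LPN samples with a common uniform key from null samples with advantage $2^{-m^\eta}$.*

The algorithm of Blum et al. (2003) takes time $2^{O(m/\log m)}$, which is consistent with every $\eta<1$. Assumptions of comparable strength are used in cryptography (Yu and Zhang, 2016).

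**Error propagation.** To see the source of the difficulty, consider fitting values backward from the last layer. There the signal $\beta_{2L-1}\bar f_{2L-1}$ is too small to detect, so the fitted value is constant.

If the fitted value at layer $h+1$ is constant, then the regression target at layer $h$ varies only through $\beta_hg_h$. The residual is missing, and the mask alone looks like noise. The fit is therefore constant again, while the error has grown by the factor $2\gamma$. The same happens to ratios fitted forward from the first layer. The next theorem shows that no efficient method avoids this.

**Theorem 1.** *Suppose Assumption 3 holds. Let $4\le H\le(\ln d)^{\eta-1/2}$, and choose*

$$\gamma=1-\frac1H,\qquad L=\Big\lfloor\frac H2\ln d\Big\rfloor,\qquad c=\frac1{7\max\{1,\|\hat g\|_1\}}.$$

*Then $NM\ge d^2$ samples determine an optimal policy with probability $1-o(1)$. However, on a random instance, any algorithm with running time at most $d^{H/6}$*

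*(i) guesses $b$ with probability at most $\frac12+o(1)$, and*

*(ii) outputs a $\frac1d$-optimal policy with probability at most $\frac12+o(1)$.*

*This holds for all $N$ and $M$, with unrestricted communication.*

Taking $H$ to be a large constant rules out every running time of the form $F(H)\cdot\mathrm{poly}(d,1/\epsilon)$. By Proposition 1, there is also no polynomial-time reduction to well-specified regression and ratio estimation over the critic classes. In contrast, $O(\Delta^{-2})\le d^2$ rollouts of $\pi_{+\infty}$ reveal $b$, so a single deployment removes the difficulty.

**Remark 1** (stationary points). Shen et al. (2023) also prove convergence to stationary points of a KL-regularized return $J_\tau$. With the uniform prior, $J_\tau(\theta)=J(\pi_\theta)-\tau\ln\cosh\theta$. By (5),

$$J_\tau'(\theta)=\tfrac\Delta2b(1-u^2)-\tau u.$$

If $b\theta\le0$, the two terms do not cancel, so $|J_\tau'(\theta)|\ge\min\{\Delta/2,\tau\}$. Any point with a smaller gradient therefore reveals $b$. By (i), their local guarantee cannot extend to one-neuron critics either.

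Storing longer records does not restore tractability.

**Corollary 1.** *Suppose Assumption 3 holds. There are instances satisfying Assumptions 1 and 2, with $C_d$ and $H$ polylogarithmic in $d$, on which no $\mathrm{poly}(d)$-time algorithm finds a $\frac1d$-optimal policy with probability $2/3$, even if the clients store whole trajectories.*

### 4.2 Unconditional lower bound

A *statistical query* algorithm (Kearns, 1998) adaptively chooses functions $\Psi(s,a,r,s')\in[-1,1]$. For each one it receives the mean under the data distribution, up to an adversarial error of at most $\vartheta$. This models a server that receives clipped gradients averaged over the clients with limited accuracy. Its computation is unrestricted.

**Theorem 2.** *Choose $L=H=m$ and $c=1/5$, so that $\Delta=\Theta(1/H)$. Then $O(\log^{12}d)$ samples determine an optimal policy with probability $1-o(1)$. However, consider any statistical query algorithm that makes $K$ queries of tolerance $\vartheta$, where*

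$$\max\{K,1/\vartheta\}\le2^{m/4}=d^{\,\Theta(\log d/(\log\log d)^4)}.$$

*For some valid answers to its queries, it outputs a $\Delta/5$-optimal policy on a random instance with probability at most $\frac12+o(1)$.*

Since $J$ is normalized by $1-\gamma$, the error $\Delta/5$ is an absolute constant in terms of $V_\pi$.

**Remark 2** (an exponential gap). The gap is larger if regression only needs to be easy under the data distribution. Replace the functions in Lemma 1 by

$$f=\tfrac12\chi_1+\tfrac1{100}x_1,\qquad g=\big(\tfrac12+\tfrac1{5000}\big)\chi_1,\qquad e=f-g,\qquad q=2\chi_1.$$

Properties (b), (c) and (4) still hold, although $f$ is no longer a neuron. The key can be read from the correlations $\mathbb E[f\,\xi_1\mathbf 1\{i_1=i\}]=\kappa_i/(100m)$, so regression takes time $\mathrm{poly}(m,1/\epsilon)$. Yet the proof of Theorem 2 still gives the bound $2^{m/4}$, for states of $\tilde O(m)$ bits.

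## 5 Conclusions

Realizable values and density ratios replace Bellman completeness statistically, but not computationally. With one neuron per time step, both supervised problems are easy and the data determine the optimal policy, yet finding it is intractable. Efficient methods with nonlinear critics therefore need further structure or a stronger oracle.

Our bound for neurons is at most quasi-polynomial. Realizability holds for a policy class containing an optimal policy, rather than for all Markov policies. Whether either point can be strengthened remains open.

## References

K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. In *STOC*, 2025.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

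A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 2003.

J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. In *ICML*, 2019.

A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Hardness of learning a single neuron with adversarial label noise. In *AISTATS*, 2022.

D. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. In *COLT*, 2022.

N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. In *FOCS*, 2024.

Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. In *COLT*, 2024.

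N. Jiang and J. Huang. Minimax value interval for off-policy evaluation and policy optimization. In *NeurIPS*, 2020.

S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. In *NeurIPS*, 2011.

D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gap in reinforcement learning. In *COLT*, 2022.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

H. Liu, B. Snyder, and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^*$-approximation and partial coverage. *arXiv:2602.12107*, 2026.

O. Nachum, B. Dai, I. Kostrikov, Y. Chow, L. Li, and D. Schuurmans. AlgaeDICE: Policy gradient from arbitrary experience. *arXiv:1912.02074*, 2019.

T. Rivlin. *An Introduction to the Approximation of Functions*. Blaisdell, 1969.

D. Rohatgi and D. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. In *COLT*, 2025.

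S. Salgia and Y. Chi. The sample-communication complexity trade-off in federated Q-learning. In *NeurIPS*, 2024.

H. Shen, S. Lu, X. Cui, and T. Chen. Distributed offline policy optimization over batch data. In *AISTATS*, 2023.

M. Uehara, J. Huang, and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. In *ICML*, 2020.

R. Wang, D. P. Foster, and S. Kakade. What are the statistical limits of offline RL with linear function approximation? In *ICLR*, 2021.

J. Woo, L. Shi, G. Joshi, and Y. Chi. Federated offline reinforcement learning: Collaborative single-policy coverage suffices. In *ICML*, 2024.

T. Xie and N. Jiang. Batch value-function approximation with only realizability. In *ICML*, 2021.

Y. Yu and J. Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. In *CRYPTO*, 2016.

W. Zhan, B. Huang, A. Huang, N. Jiang, and J. Lee. Offline reinforcement learning with realizability and single-policy concentrability. In *COLT*, 2022.

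Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. *arXiv:2611.11423*, 2026.

---

# Supplementary Material

## A Preliminary

### A.1 Proof of Proposition 1

We use the following result of Kakade et al. (2011). Suppose that $\|\phi\|\le1$, $Y\in[0,1]$ and $\mathbb E[Y\mid\phi]=\psi(\omega^\top\phi)$, where $\|\omega\|\le W$ and $\psi$ is an unknown nondecreasing $1$-Lipschitz function. Then, for every distribution of $\phi$, the L-Isotron algorithm estimates $\mathbb E[Y\mid\phi]$ to mean squared error $\epsilon$, with high probability, in time $\mathrm{poly}(d,W,1/\epsilon)$.

Fix a pair $(h,a)$. There $G$ is a nondecreasing $3H$-Lipschitz function of $\mathrm{sign}(o'_{h,a})\,\omega_h^\top\phi$. After rescaling the labels, the cited result applies. Doing this for every pair, and ignoring pairs of negligible probability, proves (i).

For (ii), label samples from $G\cdot D$ by $1$ and samples from $D$ by $0$, and mix them equally. The conditional mean of the label is $G/(1+G)$, which is again monotone and Lipschitz in the same linear form. Since $0\le G\le3H$, inverting this map increases the error by only a factor $\mathrm{poly}(H)$. ∎

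### A.2 Proof of Lemma 1

Let $\delta=10^{-3}$ and $R=\sqrt{4k/\delta}$. Let $\sigma_t$ be the sum of the coordinates in block $t$. Define

$$U=\frac1{R^2}\sum_{t=1}^4\sigma_t^2,\qquad w=\max\{1-U,0\},\qquad B=\prod_{t=1}^4\frac{1+\chi_t}2,\qquad f=Bw.$$

**The neuron.** Since $4$ divides $k$, we have $\chi_t=1$ exactly when $4$ divides $\sigma_t$. Put

$$I(\sigma)=\prod_{j\in4\mathbb Z,\ |j|\le R}(\sigma-j),\qquad P=1-U-\sum_{t=1}^4I(\sigma_t)^2.$$

There are three cases.

- If $U\ge1$, then $P\le0=f$.
- If $B=0$, then some $I(\sigma_t)$ is a nonzero integer, so $P\le0=f$.
- If $U<1$ and $B=1$, then every $\sigma_t$ is a root of $I$, so $P=1-U=f$.

Thus $f=\mathrm{ReLU}(P)$.

The polynomial $P$ has degree at most $R+2$, and $P_{\max}:=\max|P|\le\exp(O(\sqrt k\ln k))$. Expand it in the key:

$$P(x(z,\kappa))=\sum_{S\subseteq[m],\ |S|\le R+2}P_S(z)\prod_{i\in S}\kappa_i.$$

Set $\phi_S(z)=P_S(z)/P_{\max}$ and $\omega_S(\kappa)=P_{\max}\prod_{i\in S}\kappa_i$. Parseval's identity in $\kappa$ gives $\|\phi(z)\|\le1$. The number of coordinates, the norm of $\omega$ and the time needed to multiply out $P$ are all at most $\exp(O(\sqrt k\ln k))=d^{o(1)}$. Padding with zeros proves (a).

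**Moments.** All monomials of $B-\frac1{16}$ have degree at least $k$, while $U$ has degree two and mean $\delta$. Hence $\mathbb E[BU]=\delta/16$. Using $w\ge1-U$ and $w^2\ge1-2U$, we get

$$\frac{1-\delta}{16}\le\mathbb Ef\le\frac1{16},\qquad \nu\ge\frac{1-2\delta}{16}-\frac1{256}\ge0.058.\tag{6}$$

**The mask.** Jackson's theorem states that a $\Lambda$-Lipschitz function on $[-1,1]$ is uniformly within $6\Lambda/n$ of a polynomial of degree $n$ (Rivlin, 1969). Apply it, after rescaling, to $t\mapsto\max\{1-t^2,0\}$ on $[-2k/R,2k/R]$, and take the even part of the polynomial. Substituting $t^2=U$ yields a polynomial $\tilde w(x)$ of degree $n=O(\sqrt k)$ with $|\tilde w-w|\le\delta$ on the whole cube.

Let $g_0=(B-\frac1{16})\tilde w$. Its monomials have degree at least $k-n\ge k/2$, and there are at most $15(4k+1)^n=d^{o(1)}$ of them. Also $|g_0|\le0.94$. Write

$$e_0:=\bar f-g_0=\big(B-\tfrac1{16}\big)(w-\tilde w)+\big(\tfrac w{16}-\mathbb Ef\big).$$

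By (6), $-\frac1{16}-\delta\le e_0\le\delta$ and $|e_0|\le\delta+U/16$. Therefore

$$|\langle e_0,f\rangle|\le\mathbb E\big[B(\delta+U/16)\big]\le\delta/15,\qquad \langle g_0,f\rangle=\nu-\langle e_0,f\rangle\ge0.057.$$

Put $\zeta=\langle e_0,f\rangle/\langle g_0,f\rangle$, so that $|\zeta|\le2\delta$. Define

$$g=(1+\zeta)g_0,\qquad e=e_0-\zeta g_0.$$

Then $\bar f=g+e$, $\langle e,f\rangle=0$ and $\langle g,f\rangle=\nu$. Moreover $|g|\le1$ and $e\in[-\frac1{16}-3\delta,3\delta]\subset[-\frac1{15},\frac1{300}]$. The Cauchy–Schwarz inequality over the monomials of $g$ gives $\|\hat g\|_1\le d^{o(1)}$.

**The tag.** Let $Z_0=((7/4)^4-1)\mathbb Ef$, which is at least $1/2$ by (6). The function $q$ in (d) is high-degree. On the support of $f$ every $\chi_t$ equals one, so $q=1/\mathbb Ef$ there. Hence $\langle q,f\rangle=1$. ∎

### A.3 Proof of Lemma 2

The functions $g,e,q$ have mean zero, so the identities in Lemma 1(c) also hold with $\bar f$ in place of $f$.

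**Ratios.** We claim that under $\pi_\theta$ the density of $z$ at layer $h$ is $1+u\alpha_h\bar f_h$. This is immediate for $h=0$ and $h=1$. If it holds for some $1\le h<L$, then by (3) the density at layer $h+1$ is

$$1+u\alpha_{h+1}g_{h+1}-2u\alpha_h\langle\bar f,q\rangle e_{h+1}=1+u\alpha_{h+1}(g_{h+1}+e_{h+1}),$$

as required. At layer $L+1$ the density is $1-2u\alpha_L\langle\bar f,e\rangle q_{L+1}=1$. It remains $1$ afterwards because $\mathbb Ee=0$.

The behavior policy has $u=0$, and the probability of each layer does not depend on the policy. This gives the formula for $\mu^*_\theta$. By (4), every policy has density between $1/2$ and $6$ in each layer. Hence Assumption 1 holds with $C_d=12$.

**Values.** For any policy $\pi$, let $W=2V_\pi-H$. This is the value function for the reward $y$, and $W(\bot)=0$. We claim that $W(h,z)=b\beta_h\bar f_h(z)$ for $h\ge L$. The claim holds at $h=2L-1$. Going backward and using $\beta_h=-2\gamma\beta_{h+1}$,

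$$W(h,z)=b\beta_hg_h(z)-2\gamma\,e_h(z)\,b\beta_{h+1}\langle q,\bar f\rangle=b\beta_h\big(g_h(z)+e_h(z)\big).$$

At layer $L-1$ we obtain

$$2Q_\pi((L-1,z),a)-H=\gamma bc\,\big(ac\langle g,\bar f\rangle-2q_{L-1}(z)\langle e,\bar f\rangle\big)=\gamma\,ab\,c^2\nu.$$

Rewards before layer $L$ have mean $1/2$, so (5) follows, and $\pi_{b\cdot\infty}$ is optimal. For $\pi_\theta$, the value at layer $L-1$ does not depend on $z$, and so neither do the earlier values. This gives the formula for $Q_{\pi_\theta}$.

**Regularized values.** We have $v_\theta^*=Q_{\pi_\theta}-\lambda Q^\mu$, where $Q^\mu$ is the action-value function of $\pi_\theta$ for the reward $\mu^*_\theta$. After layer $L$, this reward does not depend on $z$. For $h<L$, equation (3) and $\langle e,\bar f\rangle=0$ give

$$\mathbb E[\bar f_{h+1}(z')\mid z,a]=a\,\alpha_{h+1}\nu,$$

which does not depend on $z$. By backward induction, $Q^\mu-\mu_\theta^*$ depends only on $(h,a)$.

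Thus, for each $(h,a)$, both critics are affine in $f(x(z,\kappa^h))$ with slope at most one in magnitude. Both are bounded by $3H$, because $0\le\mu_\theta^*\le2.4$. Lemma 1(a) now gives Assumption 2. ∎

### A.4 Proof of Lemma 3

This is the argument of Jiang and Huang (2020). Take $\theta=+\infty$. As the instance varies, there are at most $2^{2Lm}$ candidates for each of $Q_{\pi_\theta}$ and $\mu_\theta^*$. Let $\hat F$ be the empirical version of (1).

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ we have $|\hat F-F|\le\Delta/4$ for all pairs of candidates. By (2), $\min_v\max_\mu\hat F$ over the candidates is then within $\Delta/4$ of $J(\pi_{+\infty})=\frac12+\frac\Delta2b$. Comparing it with $\frac12$ reveals $b$. ∎

## B Proof of Theorem 1

### B.1 Main proof

The proof relies on the following lemma, proved in Section B.2.

**Lemma 4.** *Let $G\in\{g,q\}$. There is a sampler that takes LPN or null samples and outputs a uniform $z\in\mathcal Z$ together with a number $\tilde G$ such that*

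$$\mathbb E[\tilde G\mid z]=\begin{cases}G(x(z,\kappa))&\text{for LPN samples with key }\kappa,\\0&\text{for null samples.}\end{cases}$$

*In both cases $|\tilde g|\le\frac43\|\hat g\|_1$ and $\tilde q\in[-2,30]$. Given $Z_0$ and the coefficients of $g$, its expected running time is $\mathrm{poly}(d)$.*

**The gap.** Since $\ln\gamma\ge-\frac4{3H}$, we have $\gamma^L\ge d^{-2/3}$. Hence $\Delta\ge d^{-2/3-o(1)}$, and Lemma 3 shows that $d^2$ samples suffice.

**Reduction to guessing $b$.** Given an output policy $\pi$, guess $b$ by evaluating $\pi$ at $(L-1,z)$ for a uniform $z$. By (4) and (5), this guess is wrong with probability at most

$$2\,\mathbb P_\pi(a_{L-1}\ne b)=2\big(J^*-J(\pi)\big)/\Delta.\tag{7}$$

If $\pi$ is $1/d$-optimal, this is $o(1)$. Thus (i) implies (ii).

**Removing the end layers.** By Lemma 2, a data tuple from layer $h$ is a point $(z,a,y,z')$ with density $p_h$ relative to the uniform distribution. The law of the layer, and the tuples at $\bot$, do not depend on the instance.

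Replace $p_0$ and $p_{2L-1}$ by $1$. The removed terms have magnitude at most $(2/3)^L\le\frac32d^{-H/5}$, and the algorithm reads at most $d^{H/6}$ tuples. Its success probability therefore changes by $o(1)$.

**Erasing the keys.** To *erase* key $h$ means to replace $g_h$ and $q_h$ by zero in (3). The result is still a family of probability densities. We erase the keys one at a time, in the order

$$1,\,2,\,\dots,\,L-1,\qquad 2L-1,\,2L-2,\,\dots,\,L+1,\qquad L.$$

The residual $e_h$ occurs only in the product $q_{h-1}e_h$, when $2\le h\le L$, and in the product $e_hq_{h+1}$, when $L\le h\le2L-2$. In our order, these products have already vanished when the turn of key $h$ comes.

At that moment, key $h$ enters only $p_{h-1}$ and $p_h$. Each of these densities contains at most one evaluation of $g_h$ or $q_h$, and is affine in that evaluation.

We build an LPN distinguisher from this step. It chooses $b$ and all keys other than $\kappa^h$ itself. To generate a tuple, it draws the layer $j$ and then repeats the following until it accepts:

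1. Propose a uniform $(z,a,y,z')$. If $p_j$ contains $g_h$ or $q_h$, obtain the point of layer $h$ from Lemma 4.
2. Compute $\tilde p_j$ from the current formula for $p_j$, with $\tilde g$ or $\tilde q$ in place of that evaluation.
3. Accept with probability $\tilde p_j/6$.

We have $c|\tilde g|\le1/5$ and $\tilde q\in[-2,30]$, so the proof of (4) gives $\tilde p_j\in[1/2,6]$. Each proposal is accepted with overall probability $1/6$, and the accepted tuple has density $\mathbb E[\tilde p_j\mid z,a,y,z']$. For LPN samples, this is the density before key $h$ is erased. For null samples, it is the density after key $h$ is erased. The distinguisher runs the algorithm on these tuples and reports whether its guess equals $b$.

Stop every rejection loop after $m$ attempts, and round all probabilities to $m$ bits. This changes the distribution of the entire simulation by $2^{-\Omega(m)}$, since only $2^{o(m)}$ random choices are made. With $Z_0$ and the coefficients of $g$ hard-wired, the distinguisher is a circuit of size

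$$d^{O(H)}\le\exp\big(O((\ln d)^{\eta+1/2})\big)<2^{m^\eta}.$$

The last inequality holds for large $m$ because $\ln d=m^{1/2+o(1)}$ and $(\eta+1/2)/2<\eta$.

By Assumption 3, each of the $2L-1$ erasures changes the success probability by at most $2^{-m^\eta}+2^{-\Omega(m)}$. The total change is $o(1)$. After the last erasure all densities equal $1$, so the data are independent of $b$ and the success probability is at most $1/2$. This proves (i). ∎

### B.2 Simulating the mask and the tag

For $T\subseteq[4k]$, let $\mathbf v_T\in\{0,1\}^m$ record which indices occur an odd number of times among $(i_j)_{j\in T}$. Let $\xi_T=\prod_{j\in T}\xi_j$. Then

$$\prod_{j\in T}x_j(z,\kappa)=\xi_T\,\kappa^{\mathbf v_T}.\tag{8}$$

**Lemma 5.** *If $|T|\ge k/2$ and $z$ is uniform, then $\mathbb P(\mathbf v_T=\mathbf v)\le6\cdot2^{-m}$ for every $\mathbf v$.*

*Proof.* Fourier inversion gives

$$\mathbb P(\mathbf v_T=\mathbf v)=2^{-m}\sum_{\mathbf w\in\{0,1\}^m}(-1)^{\mathbf w\cdot\mathbf v}\Big(1-\frac{2|\mathbf w|}m\Big)^{|T|}.$$

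Terms of weight $j$ and $m-j$ have equal magnitude, and $2|T|/m\ge\ln m$. The sum is therefore at most $2\sum_j\binom mj m^{-j}=2(1+1/m)^m\le6$. ∎

*Proof of Lemma 4.* Fix $T$ with $|T|\ge k/2$. Draw samples $(\mathbf v,\ell)$ and accept one with probability $2^m\,\mathbb P(\mathbf v_T=\mathbf v)/6$, which is valid by Lemma 5. Then draw $(i_j)_{j\in T}$ uniformly subject to $\mathbf v_T=\mathbf v$. Draw uniform signs $(\xi_j)_{j\in T}$ and set $\ell_T=\xi_T\ell$.

These steps take expected polynomial time. Indeed, the weight of $\mathbf v_T$ evolves as a birth-and-death chain when indices are added, and $\mathbf v_T$ is uniform given its weight. All required probabilities can thus be computed by dynamic programming, and the indices can be drawn one at a time.

The coordinates of $z$ in $T$ are now uniform. By (8), the conditional mean of $\ell_T$ given these coordinates is $\frac34\prod_{j\in T}x_j$ for LPN samples, and zero for null samples.

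For $g$, choose $T$ with probability $|\hat g(T)|/\|\hat g\|_1$. Apply the procedure above, fill in the other coordinates uniformly, and output

$$\tilde g=\tfrac43\|\hat g\|_1\,\mathrm{sign}(\hat g(T))\,\ell_T.$$

For $q$, apply the procedure independently to the four blocks, obtaining $\ell_1,\dots,\ell_4$, and output

$$\tilde q=\Big(\prod_{t=1}^4(1+\ell_t)-1\Big)\Big/Z_0.$$

Both outputs have the stated ranges and conditional means. ∎

### B.3 Proof of Corollary 1

We adapt the replication idea of Jia et al. (2024). Start from the instances of Theorem 1 with $H=(\ln d)^{\eta-1/2}$. On entering each of the layers $1,\dots,2L-1$, insert $m$ *waiting steps*, each forming a new layer. In a waiting step, action $+1$ keeps $z$ and pays $1$. Action $-1$ redraws $z$ uniformly and pays $0$. Use the discount $\gamma'=\gamma^{1/(m+1)}$, and let every $\pi_\theta$ play $+1$ while waiting. The behavior policy rem␣ains uniform.

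**The assumptions hold.** The behavior policy still has uniform $z$ at every step. A waiting step raises the density of any policy by at most one, so $C_d\le2(m+6)$. Waiting preserves the class of functions that are affine in $\bar f_h$, so the recursions of Section A.3 again give one-neuron critics.

Values vary with $z$ by at most $c/2<1$. Backward induction therefore shows that $+1$ is optimal while waiting and that $\pi_{b\cdot\infty}$ is optimal. The performance difference identity then gives

$$J^*-J(\pi)\ge\frac\Delta{m+1}\,\mathbb P_\pi(a_{L-1}\ne b),$$

where $a_{L-1}$ is the action taken in the original layer $L-1$. To guess $b$, simulate $\pi$ from a uniform $z$ through the waiting steps that precede this action. As in (7), a $1/d$-optimal policy yields the right guess with probability $1-o(1)$.

**Trajectories can be simulated.** Draw the waiting actions first. Except with probability $2L\cdot2^{-m}$, each waiting segment contains a redraw. Given such actions, the $2L$ original transitions are independent and have the densities $p_h$.

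Within a segment, the states copy the preceding transition's $z'$ until the first redraw. They copy the following transition's $z$ after the last redraw, and they come from fresh uniform draws in between. Hence $\mathrm{poly}(d)$ trajectories can be assembled from $\mathrm{poly}(d)$ independent tuples, up to total variation $o(1)$. Theorem 1(i) completes the proof. ∎

## C Proof of Theorem 2

We use a second-moment argument in the style of Blum et al. (1994).

**Lemma 6.** *If $G$ is high-degree and $\Psi:\mathcal Z\to\mathbb R$ does not depend on the uniform key $\kappa$, then*

$$\Big(\mathbb E_\kappa\big\langle\Psi,G(x(\cdot,\kappa))\big\rangle^2\Big)^{1/2}\le\sqrt6\cdot2^{-m/2}\,\|G\|_2\|\Psi\|_2.$$

*Proof.* For a tuple of indices $i$, put $\Psi_T(i)=\mathbb E_\xi[\Psi(i,\xi)\xi_T]$. Then $\sum_T\|\Psi_T\|_2^2=\|\Psi\|_2^2$. For $|T|\ge k/2$, the orthonormality of the characters $\kappa^{\mathbf v}$, the Cauchy–Schwarz inequality and Lemma 5 give

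$$\mathbb E_\kappa\langle\Psi,\xi_T\kappa^{\mathbf v_T}\rangle^2=\sum_{\mathbf v}\big(\mathbb E_i[\Psi_T\mathbf 1\{\mathbf v_T=\mathbf v\}]\big)^2\le6\cdot2^{-m}\|\Psi_T\|_2^2.$$

By (8) and the triangle inequality, the quantity in the lemma is at most $\sqrt6\cdot2^{-m/2}\sum_T|\hat G(T)|\|\Psi_T\|_2$. One more application of Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 2.* Lemma 3 gives the sample bound $O(m^6)=O(\log^{12}d)$.

Call the data law with all $p_h\equiv1$ the *null law*. Fix a query, and let $X$ be the difference between its true mean and its null mean. Then $X$ is an average over layers of the contributions of the added terms in (3). We bound these contributions in $L^2$ over the random instance.

- A term at an end layer contributes at most $(2/3)^m\le2^{-m/2}$.
- A term containing $g_h$ has a coefficient of magnitude at most $\frac15$. Average over all variables except the argument of $g_h$. Lemma 6 bounds the contribution by $\frac15\sqrt6\cdot2^{-m/2}$.
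- A term containing $q_h$ has a coefficient of magnitude at most $\frac2{15}$, which depends only on a different key. Condition on that key and use $\|q\|_2\le30$. Lemma 6 bounds the contribution by $4\sqrt6\cdot2^{-m/2}$.

Consequently $\mathbb E[X^2]\le144\cdot2^{-m}$.

Answer each query by its null mean whenever that answer is valid, and by its true mean otherwise. Fix the algorithm's random choices. If it receives only null answers, its queries and its output policy $\pi_0$ do not depend on the instance. By Markov's inequality and a union bound, all null answers are valid except with probability

$$144\,K\,2^{-m}/\vartheta^2\le144\cdot2^{-m/4}.$$

Finally, by (7), if $\pi_0$ is $\Delta/5$-optimal, then it plays $b$ with probability at least $3/5$ at a uniform state of layer $L-1$. This can hold for at most one value of $b$. The success probability is therefore at most $\frac12+144\cdot2^{-m/4}$. ∎
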